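\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\model}{\hat{\varphi}}
\newcommand{\modelmin}{\model_{\min}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kld}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\htotipw}{\widehat{\mathrm{Pop}}_{\mathrm{IPW}}}
\newcommand{\htotdr}{\widehat{\mathrm{Pop}}_{\mathrm{DR}}}

\title{A Short Proof of the Variance Bounds for\\ Entropy-Regularized Population Estimation}
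\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy and KL Sampling let an agent favor high-reward arms while still estimating the total reward of a population. Their main guarantee, due to Chugg, Henderson, Goldin, and Ho, bounds the variance of the inverse propensity weighted and doubly-robust estimators using the model predictions alone. We prove all four of these bounds by one argument of a few lines, which also sharpens them. The original proof tacitly requires inclusions to be negatively correlated, and the bounds can fail otherwise. We verify this property from first principles for Pareto and Sampford sampling, so no hypothesis has to be added for either sampler.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An agency that can inspect only a few cases usually wants two things from them: a high yield, and an accurate picture of the whole population. Sampling with unequal probabilities serves both goals, provided that the reweighted estimate is not too noisy. \citet{chugg2022entropy} choose these probabilities by entropy or KL regularization. Their main theorem (Propositions 2 and 3 there) gives, for each regularizer, an explicit constant $C_1$ such that the inverse propensity weighted (IPW) estimator has variance at most $C_1$ and the doubly-robust (DR) estimator has variance at most $2C_1$.

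The original proof works with pairs of arms. It derives summation identities for joint inclusion probabilities, uses them to put the variance in Sen--Yates--Grundy form, bounds each squared difference in that form by a separate calculation for each estimator, and sums the result using the identities again.

We work with single arms instead. If arm $x$ is included with probability $\pi_x$, then $C_1=\sum_x h_x^2(1/\pi_x-1)$, where $h_x=\pi_x/\min_z\pi_z\geq 1$. So $C_1$ dominates the diagonal part of the variance term by term, and it is enough to discard the off-diagonal part. For IPW this costs nothing. For DR we first split the residuals by sign, which costs the factor of two.

This note makes three contributions: (i) a short proof of the variance bounds, which replaces $C_1$ by the smaller constant $\sum_x(1/\pi_x-1)$; (ii) a repair of a gap in the original argument, which uses negative correlation without stating or proving it; and (iii) an extension to Pareto sampling with inexact inclusion probabilities. Lemma~\ref{lem:diagonal} and Proposition~\ref{prop:main} replace the whole of the original proof. Lemma~\ref{lem:negative} supplies the step that it omits.

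\subsection{Related Work}

The closest work is \citet{chugg2022entropy}, and we know of no other proof of their bounds. The optimize-and-estimate setting comes from \citet{henderson2022integrating}.

Our tools come from survey sampling. Discarding nonpositive covariances is a standard way to bound the IPW variance for a nonnegative variable; see \citet[Section 3]{chauvet2014note}. For signed variables, \citet{gabler1981comparison} compares Sampford's design with sampling with replacement, and \citet[Theorem 2(b)]{ruetz2022bounds} prove a diagonal bound with a factor of two for rejective sampling. We claim no novelty for Lemma~\ref{lem:diagonal}. The simplification lies in seeing that $C_1$ can be compared with it one arm at a time.

\citet{branden2012negative} use the theory of stable polynomials to show that Pareto and Sampford sampling have a much stronger property than negative correlation. The conclusion of Lemma~\ref{lem:negative} is therefore known, but we prove it without that theory. We start from the formulas for the two designs found in \citet{bondesson2006pareto}, which we rederive. We then condition two independent samples on their intersection and symmetric difference, as \citet{ruetz2022bounds} do for rejective sampling. The conditional law is uniform in their case. In ours it is a mixture of uniform laws, which turns out to suffice.

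\section{Problem Setting}

\subsection{Population Estimation}

Following \citep{chugg2022entropy}, we consider a single period and treat everything except the sample as fixed. There is a finite set $X$ of arms, and arm $x$ has reward $r_x\in[0,1]$ and model prediction $\model_x\in[0,1]$. (As in \citep{chugg2022entropy}, the range of the predictions matters only for DR.) Given an integer budget $K\geq1$ and targets $\hpi_x\in(0,1]$ that sum to $K$, the agent draws a random sample $S\subset X$. Its true inclusion probabilities are $\pi_x=\Pr(x\in S)$, and we call the sampling \emph{exact} if $\pi=\hpi$. The IPW estimator~\citep{horvitz1952generalization} and the DR estimator~\citep{cassel1976some} of the total reward are
\begin{equation*}
\htotipw=\sum_{x}\frac{r_x}{\hpi_x}\ind_{x\in S},
\qquad
\htotdr=\sum_x\model_x+\sum_{x}\frac{r_x-\model_x}{\hpi_x}\ind_{x\in S}.
\end{equation*}

\subsection{Variance}

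Call $S$ \emph{negatively correlated} if $\Cov(\ind_{x\in S},\ind_{z\in S})\leq 0$ for all $x\neq z$. A sample consisting of a single arm always has this property. For $a\in\R^X$, put
\begin{equation*}
Y(a)=\sum_x a_x\ind_{x\in S},\qquad Q(a)=\sum_x a_x^2\,\pi_x(1-\pi_x).
\end{equation*}
Thus $Q(a)$ is the diagonal part of the variance of $Y(a)$.

\begin{lemma}[Diagonal Bound]
\label{lem:diagonal}
If $S$ is negatively correlated, then $\Var(Y(a))\leq Q(a)$ for all $a\geq 0$, and $\Var(Y(a))\leq 2Q(a)$ for all $a\in\R^X$.
\end{lemma}

Appendix~\ref{app:proofs} contains the proofs of this and the later statements.

\section{Methods}

\subsection{Entropy and KL Sampling}

Fix $\beta>0$, and let $\modelmin=\min_x\model_x$ and $g_x=\exp((\model_x-\modelmin)/\beta)$. The two policies of \citep{chugg2022entropy} use the targets
\begin{equation}
\label{eq:targets}
\hpi_x=\frac{Kh_x}{\Gamma},\qquad \Gamma=\sum_z h_z,\qquad
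h_x=\begin{cases} g_x & \text{for Entropy Sampling},\\ g_x\,\model_x/\modelmin & \text{for KL Sampling},\end{cases}
\end{equation}
where KL Sampling requires $\modelmin>0$. The only fact about $h$ that we will use is that $h_x\geq 1$.

These targets come from the classical Gibbs variational principle. For probability vectors $p$ and $q>0$,
\begin{equation*}
\sum_x p_x\model_x-\beta\kld{p}{q}=\beta\log Z-\beta\kld{p}{p^*},
\end{equation*}
where $p^*_x=q_xe^{\model_x/\beta}/Z$ and $Z$ is the normalizing constant. So $p^*$ is the unique maximizer of the left side. Taking $q$ uniform or proportional to $\model$ recovers Proposition 1 of \citep{chugg2022entropy}, and \eqref{eq:targets} is $Kp^*$. We keep that paper's standing assumption that no target needs to be truncated.

\begin{assumption}
\label{asump:targets}
The targets in \eqref{eq:targets} satisfy $\hpi_x\leq 1$ for every $x\in X$.
\end{assumption}

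\subsection{Drawing the Sample for $K>1$}
\label{sec:samplers}

Two samplers are considered for these targets in \citep{chugg2022entropy}. Both always include the arms with $\hpi_x=1$, so in describing them we remove those arms and reduce $K$ accordingly. Let $w_x=\hpi_x/(1-\hpi_x)$.

\emph{Sampford sampling}~\citep{sampford1967sampling} draws one arm with probability proportional to $\hpi_x$, then draws $K-1$ more with replacement and with probability proportional to $w_x$. It starts over unless all $K$ arms are distinct. This sampler is exact.

\emph{Pareto sampling}~\citep{rosen1997sampling}, used in Algorithm 1 of \citep{chugg2022entropy}, draws independent $U_x$ uniformly from $(0,1)$ and keeps the $K$ arms with the smallest keys $V_x=U_x/((1-U_x)w_x)$. In general it meets the targets only approximately.

\begin{lemma}[Negative Correlation]
\label{lem:negative}
Sampford samples and Pareto samples are negatively correlated.
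\end{lemma}

\section{Variance Bounds}
\label{sec:theory}

Define
\begin{equation*}
C_0=\sum_x\Big(\frac{1}{\hpi_x}-1\Big),\qquad
C_1=\frac{1}{K}\sum_{x,z}h_xh_z-\sum_x h_x^2 .
\end{equation*}
For the two choices of $h$ in \eqref{eq:targets}, $C_1$ is precisely the constant $C_1^{\mathrm{Ent}}$ or $C_1^{\mathrm{KL}}$ of \citep{chugg2022entropy}.

\begin{proposition}[Variance Bounds for Entropy and KL Sampling]
\label{prop:main}
Let $S$ be a Sampford sample, a Pareto sample, or any other negatively correlated sample. If $\pi=\hpi$, then both Entropy and KL Sampling satisfy
\begin{equation*}
\Var(\htotipw)\leq C_0\leq C_1,\qquad \Var(\htotdr)\leq 2C_0\leq 2C_1 .
\end{equation*}
\end{proposition}

\paragraph{The new constant can be much smaller.}
Like $C_1$, the constant $C_0$ can be computed before sampling. Suppose that $h_x=1$ on half of the arms and $h_x=H$ on the rest, with $K\leq|X|/4$. As $H\to\infty$, $C_1$ grows quadratically in $H$, while $C_0$ grows linearly. The factor of two, on the other hand, cannot be lowered. For Entropy Sampling with two arms, $K=1$, $\model=(0,1)$, and $r=(1,0)$, letting $\beta\to\infty$ gives $\Var(\htotdr)\to4$ and $C_0,C_1\to2$.

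\paragraph{Exactness alone is not enough.}
The statements in \citep{chugg2022entropy} do not mention correlations. Their proof, however, bounds the summands of a sum with weights $\pi_x\pi_z-\Pr(x,z\in S)$, $x\neq z$, and this step needs the weights to be nonnegative. Proposition~\ref{prop:main} thus covers every design for which that proof is valid, including both samplers named there.

If the statements are read as claims about all exact designs, they are false. Take $2K$ arms with $\model_x=1/2$, so that $\hpi_x=1/2$ and $C_1=2K$ under either policy. Divide the arms into two blocks of size $K$, with reward $1$ on one block and $0$ on the other, and let a fair coin decide which block is $S$. This design is exact. Each estimator equals $0$ or $2K$ with equal probability, so its variance is $K^2$, which exceeds $2C_1$ once $K\geq5$.

\paragraph{Pareto sampling need not be exact.}
The same two lemmas apply when the Pareto sampler misses its targets. The following supplement is not used in the proof of Proposition~\ref{prop:main}.

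\begin{proposition}[Variance Bounds without Exactness]
\label{prop:pareto}
Let $d=\sum_x\hpi_x(1-\hpi_x)$ and $\eta=1/\max\{1,\sqrt d\}$. Under Pareto sampling, whether or not $\pi=\hpi$, both Entropy and KL Sampling satisfy
\begin{equation*}
\Var(\htotipw)\leq \frac{1+\eta}{2}\,C_1\leq C_1,\qquad \Var(\htotdr)\leq 2(1+\eta)\,C_1 .
\end{equation*}
\end{proposition}

\section{Conclusion}

The variance bounds for Entropy and KL Sampling follow from two facts: the weights $h_x$ are at least one, and the sampler is negatively correlated. The exponential form of the weights plays no role. The same proof therefore applies to any regularizer that yields positive targets, with $h_x=\hpi_x/\min_z\hpi_z$.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:diagonal}}

If $a\geq0$, every off-diagonal term $a_xa_z\Cov(\ind_{x\in S},\ind_{z\in S})$ of $\Var(Y(a))$ is nonpositive, so $\Var(Y(a))\leq Q(a)$. In general, split $a=a^+-a^-$ into its positive and negative parts. These have disjoint supports, so
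\begin{equation*}
\Var(Y(a))\leq 2\Var(Y(a^+))+2\Var(Y(a^-))\leq 2Q(a^+)+2Q(a^-)=2Q(a). \tag*{$\square$}
\end{equation*}

\subsection{Proof of Lemma~\ref{lem:negative}}

Arms with $\hpi_x=1$ have constant indicators, so we remove them as in Section~\ref{sec:samplers}. Under either sampler, each set $s$ of size $K$ has probability
\begin{equation}
\label{eq:law}
\Pr(S=s)\propto c(s)\prod_{x\in s}w_x,\qquad\text{where } c(s)=\sum_{k\in s}c_k,
\end{equation}
for some constants $c_k>0$. For Sampford sampling, summing over the first arm drawn gives $c_k=\hpi_k/w_k$. For Pareto sampling we have $\Pr(V_x\leq t)=w_xt/(1+w_xt)$, so the probability that $S=s$ and that $k\in s$ has the largest key in $s$ is
\begin{equation*}
\int_0^\infty\frac{w_k}{(1+w_kt)^2}\,\frac{\prod_{x\in s\setminus\{k\}}w_xt}{\prod_{x\neq k}(1+w_xt)}\,dt
=\Big(\prod_{x\in s}w_x\Big)\int_0^\infty\frac{t^{K-1}\,dt}{(1+w_kt)\prod_{x\in X}(1+w_xt)}.
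\end{equation*}
The last integral does not depend on $s$, and we take it as $c_k$.

Let $S'$ be an independent copy of $S$, and put $\eps_x=\ind_{x\in S}-\ind_{x\in S'}$. Fix $x\neq z$. Since $\E[\eps_x\eps_z]=2\Cov(\ind_{x\in S},\ind_{z\in S})$, it suffices to show that $\eps_x\eps_z$ has nonpositive mean given $I=S\cap S'$ and $D=S\triangle S'$. We may assume $x,z\in D$, as otherwise the product is zero.

The set $A=S\setminus S'$ ranges over the \emph{halves} of $D$, that is, its subsets of size $|D|/2$. The product of the $w$-factors of $S$ and $S'$ in \eqref{eq:law} depends only on $I$ and $D$. Hence the conditional probability of $A$ is proportional to
\begin{equation*}
\big(c(I)+c(A)\big)\big(c(I)+c(D\setminus A)\big)
=c(I)\,c(I\cup D)+\sum_{\substack{i,j\in D\\ i\neq j}}c_ic_j\,\ind_{i\in A,\,j\notin A}.
\end{equation*}
So the law of $A$ is a mixture of laws of two kinds: the uniform law on all halves, and the uniform law on the halves that contain a given $i$ and omit a given $j$.

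To generate the first kind, pair up $D$ uniformly at random and choose one arm from each pair by independent fair coins. To generate the second, make $\{i,j\}$ a pair, choose $i$ from it, and treat the rest of $D$ as before. In either case, condition on the pairing. If $x$ and $z$ are partners, then $\eps_x\eps_z=-1$. If not, they lie in different pairs, at least one of which is decided by a fair coin, and $\eps_x\eps_z$ has mean zero. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}

In every case $S$ is negatively correlated, by hypothesis or by Lemma~\ref{lem:negative}. Up to an additive constant, each estimator is $Y(a)$ with $|a_x|\leq1/\pi_x$, and for IPW we also have $a\geq0$. Since $h_x\geq1$ and $\pi_x=Kh_x/\Gamma$,
\begin{equation*}
Q(a)\leq\sum_x\Big(\frac1{\pi_x}-1\Big)=C_0\leq\sum_xh_x^2\Big(\frac1{\pi_x}-1\Big)=\frac{\Gamma^2}{K}-\sum_xh_x^2=C_1 .
\end{equation*}
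Now apply Lemma~\ref{lem:diagonal}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:pareto}}

Give the arms with $\hpi_x=1$ the key $V_x=0$, and let $P=\{x:V_x\leq1\}$. This set contains each arm $x$ independently with probability $\hpi_x$, so $|P|-K$ is an integer-valued variable with mean zero and variance $d$. One of $P$ and $S$ contains the other, so
\begin{equation*}
\E|S\triangle P|=\E\big||P|-K\big|\leq\min\{d,\sqrt d\}=\eta d.
\end{equation*}
If $(S',P')$ is an independent copy of $(S,P)$, the triangle inequality gives
\begin{equation*}
\sum_x\pi_x(1-\pi_x)=\tfrac12\E|S\triangle S'|\leq\tfrac12\E|P\triangle P'|+\E|S\triangle P|\leq(1+\eta)d .
\end{equation*}
By Lemmas~\ref{lem:diagonal} and~\ref{lem:negative}, it follows that $\Var(Y(a))\leq2(1+\eta)d\max_xa_x^2$ for every $a$.

Put $M=\Gamma/K$, so that $1/\hpi_x\leq M$ and $C_1=M^2d$. The DR coefficients lie in $[-M,M]$, which gives the second bound. The IPW coefficients lie in $[0,M]$. Because $|S|=K$, subtracting $M/2$ from each of them leaves the variance unchanged, and this gives the first bound. \hfill$\square$

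\end{document}
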